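# Densities of controlled SPDEs driven by time-space Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the law, at a fixed time-space point, of a system driven by an $N$-parameter Brownian sheet. The drift is bounded and the diffusion matrix has its eigenvalues in $[\lambda,\Lambda]\subset(0,\infty)$. Otherwise the coefficients are arbitrary predictable fields. For $N=1$ it is known that such a law can be singular.

We show that this never happens for $N\ge2$. In every state dimension there is a density with a Gaussian upper bound. It also has a Gaussian lower bound if the filtration commutes, as the natural one does. The density is of class $C^\gamma$ for all $\gamma<4\lambda/(\lambda+\Lambda)$ if $N=2$, and for all $\gamma<2N-2$ if $N\ge3$, whatever the ellipticity ratio.

The estimates are uniform in the coefficients. For such estimates, $2N-2$ cannot be increased when $\lambda<\Lambda$, and the planar exponent is optimal up to a factor of order $\log^2(\Lambda/\lambda)$ as $\lambda/\Lambda\to0$.

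The proof rests on an exact expansion indexed by the Pareto maxima of a Poisson process. We apply the results to a target problem, to hyperbolic SPDEs with measurable coefficients and to a harvesting model.

## 1 Introduction

This paper asks how much influence a controller has on the distribution of a system driven by the Brownian sheet.

Let $B$ be a $k$-dimensional Brownian sheet on $I=[0,1]^N$, identified with its white noise $B(d\zeta)$. A point $z=(t,x)$ has one time coordinate and $N-1$ space coordinates. Points are ordered coordinatewise, $R_z=[0,z]$ and $Z=(1,\dots,1)$. Other horizons reduce to this one by scaling. The Lebesgue measure of a set $D$ is written $|D|$.

We consider the $\mathbb R^d$-valued state equation
$$Y_u(z)=y_0+\int_{R_z}\alpha(\zeta,Y_u(\zeta),u(\zeta))\,d\zeta+\int_{R_z}\beta(\zeta,Y_u(\zeta),u(\zeta))\,B(d\zeta).\tag{1.1}$$
Its optimal control in the plane ($N=2$) was studied by Agram, Øksendal, Proske & Tymoshenko [1].

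**Example 1.1 (A target problem).** Let $\alpha$ be bounded, and let $\beta$ be bounded and uniformly elliptic. Given a Borel set $A$, we want to maximise or minimise
$$J(u)=P(Y_u(Z)\in A).$$
For $N=1$ the controller is powerful. Suppose that there is no drift and that the diffusion matrix can be chosen freely between $\lambda\,\mathrm{Id}$ and $\Lambda\,\mathrm{Id}$, with $\lambda<\Lambda$. Then the largest probability of ending within a small distance $r$ of $y_0$ is of order $r^\delta$ for some $\delta<d$; see [3], [4]. The terminal law can even be singular; see Fabes & Kenig [9] and also Martini [14]. Does any of this survive when a space variable is added?

**Example 1.2 (A hyperbolic SPDE with measurable coefficients).** In characteristic coordinates, the nonlinear stochastic wave equation reads
$$\frac{\partial^2Y}{\partial t\,\partial x}=\alpha(Y)+\beta(Y)\frac{\partial^2B}{\partial t\,\partial x},\qquad Y=y_0\text{ on the axes}.\tag{1.2}$$
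For smooth elliptic coefficients, Malliavin calculus gives a density with Gaussian bounds. What remains true for Borel coefficients?

**Example 1.3 (A harvesting problem).** In [1] a population harvested at the rate $u$ is modelled by
$$Y_u(z)=y_0+\int_{R_z}\{\alpha_0Y_u(\zeta)-u(\zeta)\}\,d\zeta+\int_{R_z}\beta_0Y_u(\zeta)\,B(d\zeta),\tag{1.3}$$
where $N=2$ and $d=k=1$. Does the terminal population have a density when the policy is discontinuous?

In all three examples the coefficients, viewed as random fields, may be very rough. We will see that for $N\ge2$ boundedness and ellipticity suffice. Adaptedness to a partial order does the work usually done by regularity.

## 2 A general formulation

We absorb the state and the control into the coefficients and consider
$$Y(z)=y_0+Y[R_z],\qquad Y[D]:=\int_D\alpha(\zeta)\,d\zeta+\int_D\beta(\zeta)\,B(d\zeta).\tag{2.1}$$
Let $(\mathcal F_z)_{z\in I}$ be an increasing family of complete $\sigma$-fields. A *staircase* is a set $S=R_{z^1}\cup\dots\cup R_{z^n}$. We put $\mathcal F(S)=\mathcal F_{z^1}\vee\dots\vee\mathcal F_{z^n}$ and $\mathcal F(\emptyset)=\mathcal F_0$. The predictable $\sigma$-field is generated by the sets $(z,z']\times A$ with $A\in\mathcal F_z$.

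**Assumptions.**

- **(A1)** $B$ is adapted, and for every staircase $S$ the white noise on $I\setminus S$ is independent of $\mathcal F(S)$.
- **(A2)** $\alpha$ and $\beta$ are predictable, with values in $\mathbb R^d$ and $\mathbb R^{d\times k}$. With $a=\beta\beta^{\top}$, we have $|\alpha|\le K$ and $\lambda\,\mathrm{Id}\le a\le\Lambda\,\mathrm{Id}$, where $0<\lambda\le\Lambda$.
- **(A3)** For all $z,z'$, the $\sigma$-fields $\mathcal F_z$ and $\mathcal F_{z'}$ are conditionally independent given $\mathcal F_{z\wedge z'}$.

The natural filtration of $B$ satisfies (A1) and (A3). The latter is the commutation condition of Cairoli & Walsh [6], and we need it only for the lower bound.

**Problem 2.1.** Find the estimates on the law of $Y(z)$ that hold for all coefficients satisfying (A2).

For non-integer $\gamma>0$, let $\|\cdot\|_{C^\gamma}$ be the usual Hölder norm on $\mathbb R^d$, including the sup norms of the derivatives of order at most $\lfloor\gamma\rfloor$. Put
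$$\gamma_*=\frac{4\lambda}{\lambda+\Lambda}\quad\text{if }N=2,\qquad\qquad\gamma_*=2N-2\quad\text{if }N\ge3.$$

**Theorem 2.2 (Density estimates).** *Let $N\ge2$, assume (A1) and (A2), and let $\gamma\in(0,\gamma_*)$ be a non-integer. For every $z$ with $|R_z|>0$, the random variable $(Y(z)-y_0)/|R_z|^{1/2}$ has a density $\rho$ such that*

*(a) $\|\rho\|_{C^\gamma}\le C$,*

*(b) $\rho(y)\le Ce^{-|y|^2/C}$ for all $y$.*

*If (A3) also holds, then*

*(c) $\rho(y)\ge C^{-1}e^{-C|y|^2}$ for all $y$.*

*The constant $C$ depends only on $N,d,K,\lambda,\Lambda,\gamma$.*

**Theorem 2.3 (Sharpness).** *Take $d=k=1$, $\alpha=0$, $z=Z$ and the natural filtration. In each of the following cases there is no constant $C$ for which (a) holds for all $\beta$ satisfying (A2):*

*(i) $N\ge2$, $\lambda<\Lambda$ and $\gamma>2N-2$;*

*(ii) $N=2$, $\kappa:=\lambda/\Lambda\le\kappa_0$ and $\gamma>C_0\,\kappa\log^2(1/\kappa)$, where $\kappa_0,C_0>0$ are absolute constants.*

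Thus the plane is the critical case. With one parameter there need not be a density. With two there is one, and its regularity depends on the ellipticity ratio. With three or more the exponent is universal.

**Remark 2.4.** Densities for (1.2) with smooth coefficients were obtained by Nualart & Sanz [15]. Gaussian bounds, again for smooth coefficients, are due to Kohatsu-Higa [12] and Dalang & E. Nualart [7]. Less regular coefficients can be handled by the freezing method of Fournier & Printems [11] and Debussche & Romito [8]; see Romito [17] and, for the wave equation, Sanz-Solé & Süß [18]. That method needs a modulus of continuity for the diffusion coefficient. By [9], some extra hypothesis is unavoidable in any argument that also works for $N=1$. Note also that the value $Y(z)$ is not a Markov state even for (1.2); see [2].

Our expansion is of parametrix type. For diffusions, a reading of the parametrix series through Poisson times was given by Bally & Kohatsu-Higa [5]. Here nothing is frozen, and the convergence comes from the geometry of the partial order.

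The remaining sections are arranged as follows:

- Section 3 collects two one-parameter facts.
- In Section 4 we derive the expansion and estimate its weights.
- In Section 5 we prove Theorem 2.2, and in Section 6 Theorem 2.3.
- In Section 7 we return to the three examples.

## 3 Background

Unless stated otherwise, (A1) and (A2) are in force. The letters $c,C$ denote positive constants that depend only on the parameters in Theorem 2.2 and on fixed auxiliary parameters.

Mapping a box $D\subset I$ affinely onto $I$ turns $Y[D]/|D|^{1/2}$ into an integral of the form (2.1) over $I$, with coefficients $|D|^{1/2}\alpha$ and $\beta$. It is therefore enough to prove Theorem 2.2 for the law $\mu$ of $Y[I]$.

If $S$ is a staircase and $z\in S$, then $Y[S]$, $\alpha(z)$ and $\beta(z)$ are $\mathcal F(S)$-measurable.

**Lemma 3.1.** *Let $S$ be a staircase, $D\subset I\setminus S$ a Borel set and $D_t=D\cap\{\zeta_1\le t\}$. Then $Y[D_t]$ is a continuous semimartingale for the filtration $\mathcal F(S\cup\{\zeta_1\le t\})$, with finite variation part $\int_{D_t}\alpha\,d\zeta$ and bracket $\int_{D_t}a\,d\zeta$. Moreover,*
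$$E\big[\,|Y[D]|\;\big|\,\mathcal F(S)\big]\le C|D|^{1/2},\tag{3.1}$$
$$P(|Y[I]|>r)\le Ce^{-r^2/C}.\tag{3.2}$$

*Proof.* By (A1), the noise on $I\setminus S$ is an orthogonal martingale measure for this filtration, and $\beta$ is predictable for it. The first claim is then the basic property of the Walsh integral [19, Chapter 2]. The Itô isometry gives (3.1), and the exponential martingale inequality gives (3.2). $\square$

The next lemma is the usual barrier argument for elliptic Itô processes.

**Lemma 3.2.** *Let $D$ be a box disjoint from the staircase $S$, and let $r\in(0,1]$. Almost surely, for every $y$, the conditional law of $Y[D]/|D|^{1/2}$ given $\mathcal F(S)$ gives mass at least $\exp(-C_r(1+|y|^2))$ to the open ball with centre $y$ and radius $r$.*

*Proof.* After an affine change of time, $Y[D_t]/|D|^{1/2}$ becomes an Itô process $X_s$, $0\le s\le1$, started at $0$. Its drift is bounded by $K$ and its diffusion matrix lies between $\lambda\,\mathrm{Id}$ and $\Lambda\,\mathrm{Id}$. Put $h_s=(r^2-|X_s-sy|^2)_+$. By the Itô formula, the drift of $h_s^3$ is at least
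$$12\lambda r^2h_s-C(1+|y|)h_s^2\ \ge\ -C_r(1+|y|^2)h_s^3 .$$
Hence $E[h_1^3\mid\mathcal F(S)]\ge r^6\exp(-C_r(1+|y|^2))$. Since $h_1^3\le r^6\mathbf 1_{\{|X_1-y|<r\}}$, the bound follows for fixed $y$. To get it for all $y$ at once, use rational centres and the radius $r/2$. $\square$

## 4 The staircase expansion

### 4.1 An exact formula

We compare $Y$ with a Brownian sheet of variance $m$ per unit volume. Put
$$m=\frac{\lambda+\Lambda}2,\qquad\varepsilon=\frac{\Lambda-\lambda}{\Lambda+\lambda}<1,\qquad\ell_z(\xi)=i\alpha(z)\cdot\xi-\tfrac12\,\xi^{\top}(a(z)-m\,\mathrm{Id})\,\xi .$$
Then $\|a-m\,\mathrm{Id}\|\le\varepsilon m$ in operator norm.

Let $\Sigma_n$ be the set of $\sigma=(z^1,\dots,z^n)\in I^n$ such that the first coordinates strictly decrease and $z^j\notin R_{z^1}\cup\dots\cup R_{z^{j-1}}$ for every $j$. In other words, $\sigma$ is a set of mutually incomparable points, listed backwards in time. Clearly $|\Sigma_n|\le1/n!$.

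Let $d\sigma$ be Lebesgue measure on $\Sigma=\bigsqcup_{n\ge0}\Sigma_n$, with unit mass on the empty tuple. We regard
$$n,\qquad S=R_{z^1}\cup\dots\cup R_{z^n},\qquad v=|I\setminus S|$$
as functions of $\sigma$. We have $0<v\le1$ for almost all $\sigma$.

**Theorem 4.1 (Staircase expansion).** *For $\xi\in\mathbb R^d$ and $\theta=m|\xi|^2/2$,*
$$E\big[e^{i\xi\cdot Y[I]}\big]=\int_\Sigma e^{-\theta v}\,E\Big[e^{i\xi\cdot Y[S]}\prod_{j=1}^n\ell_{z^j}(\xi)\Big]\,d\sigma.\tag{4.1}$$

*Proof.* Let $t_\sigma$ be the first coordinate of $z^n$, with $t_\sigma=1$ if $n=0$. For $0\le t\le t_\sigma$ put $S_t=S\cup\{\zeta_1\le t\}$ and
$$w_\sigma(t)=e^{-\theta|I\setminus S_t|}\,E\Big[e^{i\xi\cdot Y[S_t]}\prod_{j=1}^n\ell_{z^j}(\xi)\Big].$$
The factor $e^{i\xi\cdot Y[S]}\prod_j\ell_{z^j}(\xi)$ is bounded and $\mathcal F(S)$-measurable. Apply the Itô formula to $e^{i\xi\cdot Y[S_t\setminus S]}$ in the filtration of Lemma 3.1. The martingale term has mean zero after multiplication by this factor. Since $i\alpha(\zeta)\cdot\xi-\frac12\xi^{\top}a(\zeta)\xi+\theta=\ell_\zeta(\xi)$, we get
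$$w_\sigma(t_\sigma)=w_\sigma(0)+\int_{S_{t_\sigma}\setminus S}e^{-\theta|I\setminus S_{\zeta_1}|}\,E\Big[e^{i\xi\cdot Y[S_{\zeta_1}]}\,\ell_\zeta(\xi)\prod_{j=1}^n\ell_{z^j}(\xi)\Big]d\zeta .$$

Up to a null set, the domain of integration consists of those $\zeta$ for which $\sigma'=(\sigma,\zeta)\in\Sigma_{n+1}$. Because $R_\zeta\subset S_{\zeta_1}$, the integrand equals $w_{\sigma'}(t_{\sigma'})$.

Now iterate, starting from the empty tuple, for which $w_\sigma(t_\sigma)=E[e^{i\xi\cdot Y[I]}]$. The terms $w_\sigma(0)$ make up the right side of (4.1). The remainder after $n$ steps is at most $(\varepsilon\theta+K|\xi|)^n/n!$, which tends to $0$. $\square$

### 4.2 Maximal points of a Poisson process

Consider a Poisson process of intensity $\theta$ on $I$. The points of $\sigma\in\Sigma$ are exactly its maximal points if and only if they belong to the process and $I\setminus S$ contains no point of the process. By the multivariate Mecke formula [13, Chapter 4], the law of the set of maximal points is therefore
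$$\theta^ne^{-\theta v}\,d\sigma.\tag{4.2}$$
The number $M_\theta$ of maximal points has the generating function
$$G_s(\theta):=E[s^{M_\theta}]=\int_\Sigma(s\theta)^ne^{-\theta v}\,d\sigma,\qquad0<s<1.$$

If $\alpha=0$ and $\lambda<\Lambda$, then (4.1) gives $|E[e^{i\xi\cdot Y[I]}]|\le G_\varepsilon(\theta)$. For $N=1$ there is at most one maximal point, and this bound does not decay. For $N\ge2$ there are many, and each contributes a factor $\varepsilon<1$.

To find the rate of decay for $N\ge3$ we need a covering lemma. Let $\Delta=\{x\in\mathbb R_+^N:\sum x_i=1\}$, with Lebesgue measure in the coordinates $x_2,\dots,x_N$. For $q\in\mathbb R^N_+$ with *height* $h(q)=\sum q_i-1\ge0$, put
$$T_q=\{x\in\Delta:x\le q\}.$$
This set is closed and nonempty. In this subsection distances are taken in the sup norm. Then $T_q$ has diameter at most $h(q)$ and measure at most $h(q)^{N-1}$.

**Lemma 4.2.** *Let $N\ge3$ and $\eta\in(0,1)$. Finitely many sets $T_q$ of total height at most $N-1-\eta$ leave uncovered a subset of $\Delta$ of measure at least $c(N,\eta)>0$.*

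*Proof.* *Step 1. A finite cover of $\Delta$ has total height at least $N-1$.* This is a familiar merging argument. Since $\Delta$ is connected, a cover with at least two members contains two sets $T_q,T_{q'}$ that meet. The coordinates of $q\wedge q'$ then sum to at least $1$, so $h(q\vee q')\le h(q)+h(q')$. Replace the two sets by $T_{q\vee q'}$ and repeat. We end with a single $T_q=\Delta$, and then $q\ge(1,\dots,1)$.

*Step 2. Choice of a scale.* Let $h_i$ be the given heights. Fix an integer $J$ so large that $\omega:=4N/J\le\eta|\Delta|/(N2^{N+1})$. For every $h\ge0$ we have $\sum_j\min(2^{-j},2^jh^2)\le4h$. Hence there is $\delta\in\{2^{-1},\dots,2^{-J}\}$ with
$$\sum_i\min(\delta,h_i^2/\delta)\le\omega.$$
Call a set *large* if its height is at least $\delta$. There are at most $\omega/\delta$ large sets. Since $N\ge3$, the others have total measure at most $\delta^{N-3}\sum_{h_i<\delta}h_i^2\le\omega\delta^{N-2}$.

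*Step 3. The uncovered part.* Write $\mathbf 1=(1,\dots,1)$ and enlarge every large $T_q$ to $T_{q+\delta\mathbf 1}$. This adds at most $N\omega\le\eta/2$ to the total height.

In the part of $\Delta$ missed by the enlarged sets, choose a maximal family $x^1,\dots,x^r$ with mutual distances greater than $\delta$. The sets $T_{x^j+\delta\mathbf 1}$ cover that part, and each has height $N\delta$. Step 1 gives $rN\delta\ge\eta/2$.

The $\delta/2$-neighbourhoods of the points $x^j$ in $\Delta$ are disjoint, and they miss the original large sets. Each contains $x^j+\frac\delta2(\Delta-x^j)$. Their total measure is thus at least
$$\frac{\eta}{2N\delta}\Big(\frac\delta2\Big)^{N-1}|\Delta|\ge2\omega\delta^{N-2}.$$
After removing the sets that are not large, a measure of at least $\omega\delta^{N-2}\ge\omega2^{-J(N-2)}$ remains. $\square$

**Proposition 4.3.** *Let $s\in(0,1)$.*

*(i) If $N=2$, then $G_s(\theta)\le\theta^{s-1}$.*

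*(ii) If $N\ge3$ and $0<p<N-1$, then $G_s(\theta)\le C(N,s,p)\,\theta^{-p}$.*

*Proof.* (i) Condition on the number $J$ of Poisson points and list them by decreasing first coordinate. The $j$-th point is maximal if and only if its second coordinate is a record. These events are independent with probabilities $1/j$ (Rényi [16]). Hence
$$E[s^{M_\theta}\mid J]=\prod_{j\le J}\Big(1-\frac{1-s}j\Big)\le(J+1)^{s-1}.$$
Now use Jensen's inequality and $E[(J+1)^{-1}]\le1/\theta$.

(ii) Since $G_s\le1$, we may assume that $L=\log\theta$ is large. By (4.2),
$$G_s(\theta)=E\big[e^{-(1-s)\theta v}\big],$$
where $v$ is now the volume left undominated by a Poisson process of intensity $s\theta$.

Pass to the coordinates $q_i=-\log(1-z_i)$, which are customary for multivariate records [10]. The order is preserved and the intensity becomes $se^{-h}dq$, where now $h=\sum q_i-L$. A point with $h\ge0$ dominates a subset of the simplex $L\Delta$, namely $LT_{q/L}$.

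Let $A'\subset L\Delta$ be the set dominated by no Poisson point. If $x\in A'$, then the points $x+(r,0,\dots,0)$ with $0\le r\le1$ are undominated too. Therefore
$$\theta v\ge e^{-1}|A'|.\tag{4.3}$$

Fix $\eta\in(0,1)$ and put $h_0=(N/\eta)\log L$. Call a Poisson point *tall* if $h\ge h_0$ and *short* if $0\le h<h_0$. Let $H$ be the sum of the heights of the tall points. By the exponential formula for Poisson processes,
$$\log E[e^{(1-\eta)H}]\le\int_{h_0}^\infty(L+h)^{N-1}e^{-\eta h}\,dh\le C.$$
Consequently
$$P\big(H>(N-1-\eta)L\big)\le C\theta^{-(1-\eta)(N-1-\eta)}.\tag{4.4}$$

Now condition on the tall points and suppose that $H\le(N-1-\eta)L$. By Lemma 4.2, the set $A\subset L\Delta$ not dominated by them has measure at least $cL^{N-1}$. The short points are independent of the tall ones. Each $x\in A$ escapes all of them with probability at least $e^{-1}$, because $\{q\ge x\}$ has total intensity $s$.

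Cut $L\Delta$ into cells $Q$ by a grid of mesh $h_0$ in the coordinates $x_2,\dots,x_N$. Among the $2^{N-1}$ parity classes of cells, keep one that contains the largest part of $A$. A short point dominates a set of diameter less than $h_0$, so it affects at most one of the retained cells. The variables
$$X_Q=|A'\cap Q|/h_0^{N-1}\in[0,1]$$
are therefore independent, and $\sum_QE[X_Q]\ge c(L/h_0)^{N-1}$.

Put $c_0=(1-s)/e$. Using (4.3), the bound $|A'|\ge\sum_QX_Q$ and the inequality $e^{-c_0X}\le1-c_0X/2$ on $[0,1]$, we find that the conditional expectation of $e^{-(1-s)\theta v}$ is at most
$$\exp\big(-c(L/\log L)^{N-1}\big).$$
Since $N-1\ge2$, this decays faster than every power of $\theta$. Add (4.4) and take $\eta$ small. $\square$

**Corollary 4.4.** *Let $N\ge2$ and $0<p<\gamma_*/2$. There is $\varepsilon_1\in(\varepsilon,1)$ such that the measure $\pi(d\sigma)=n!\,\varepsilon_1^n\,v^{-n}\,d\sigma$ satisfies*
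$$\int_\Sigma v^{-p}\,\pi(d\sigma)<\infty.$$

*Proof.* For $N=2$ we have $\gamma_*/2=1-\varepsilon$. So in all cases Proposition 4.3 provides $s\in(\varepsilon,1)$ and $p'>p$ with $G_s(\theta)\le C\theta^{-p'}$. Take $\varepsilon_1\in(\varepsilon,s)$. Then $n!\,\varepsilon_1^n\le Cs^n\Gamma(n+p)$ for all $n$. Since $\Gamma(n+p)v^{-n-p}=\int_0^\infty\theta^{n+p-1}e^{-\theta v}d\theta$, we obtain
$$\int_\Sigma v^{-p}\,d\pi\le C\int_0^\infty\theta^{p-1}G_s(\theta)\,d\theta<\infty.\qquad\square$$

## 5 Density estimates

### 5.1 Regularity and the upper bound

Fix $p=\gamma/2$, and take $\varepsilon_1$ and $\pi$ from Corollary 4.4. Define the random kernels
$$\Psi_\sigma(y)=(2\pi)^{-d}\int_{\mathbb R^d}e^{-i\xi\cdot y-mv\,\xi\cdot\xi/2}\prod_{j=1}^n\ell_{z^j}(\xi)\,d\xi,$$
and put $e_v(y)=v^{-d/2}e^{-|y|/\sqrt v}$.

**Lemma 5.1.** *For every integer $l\ge0$,*
$$|\nabla^l\Psi_\sigma(y)|\le C_l\,n!\,\varepsilon_1^n\,v^{-n-l/2}\,e_v(y).$$

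*Proof.* The integrand is a polynomial times a Gaussian. We may therefore replace $\xi$ by $w=\xi-i\eta$, where $|\eta|=v^{-1/2}$ and $\eta\cdot y=|y|/\sqrt v$. Put $\chi=m|w|^2/2=m(|\xi|^2+1/v)/2$. Then
$$\big|e^{-iw\cdot y-mv\,w\cdot w/2}\big|=e^m\,e^{-|y|/\sqrt v}\,e^{-v\chi}.$$
Choose $\delta\in(0,1)$ with $(\varepsilon+\delta)/(1-\delta)\le\varepsilon_1$. We have
$$|\ell_z(w)|\le\varepsilon\chi+K|w|\le(\varepsilon+\delta)(\chi+C).$$
Apply $x^n\le n!\,e^x$ with $x=(1-\delta)v(\chi+C)$. As $v\le1$, this gives
$$e^{-v\chi}\prod_{j=1}^n|\ell_{z^j}(w)|\le C\,n!\,\varepsilon_1^n\,v^{-n}e^{-\delta v\chi}.$$
It remains to note that $\int|w|^le^{-\delta v\chi}d\xi=C_l\,v^{-(d+l)/2}$. $\square$

*Proof of Theorem 2.2 (a) and (b).* Put $f_\sigma(y)=E[\Psi_\sigma(y-Y[S])]$. By the triangle inequality,
$$e_v(y-Y[I])\ge e_v(y-Y[S])\,e^{-|Y[I\setminus S]|/\sqrt v}.$$
By (3.1) and Jensen's inequality, the last factor has conditional expectation at least $c$ given $\mathcal F(S)$. Hence $E[e_v(y-Y[S])]\le C(e_v*\mu)(y)$, and Lemma 5.1 yields
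$$|\nabla^lf_\sigma(y)|\le C_l\,n!\,\varepsilon_1^n\,v^{-n-l/2}\,(e_v*\mu)(y).\tag{5.1}$$

*Existence of the density.* The norm $\|e_v\|_{L^1}$ does not depend on $v$, and $\pi$ is a finite measure. So $\rho=\int_\Sigma f_\sigma\,d\sigma$ converges absolutely in $L^1(\mathbb R^d)$. By Theorem 4.1, $\rho$ has the same Fourier transform as $\mu$. Thus $\rho$ is the density of $\mu$.

*Boundedness.* By (5.1),
$$\rho\le C\int_\Sigma e_v*\rho\;d\pi\quad\text{a.e.}$$
The same inequality holds for any mollification $\tilde\rho$ of $\rho$, which is a bounded probability density. We have $\pi(v<\delta)\le C\delta^p$, while $e_v*\tilde\rho\le\delta^{-d/2}$ for $v\ge\delta$. Therefore
$$\|\tilde\rho\|_\infty\le C\delta^p\|\tilde\rho\|_\infty+C\delta^{-d/2}.$$
Choosing $\delta$ with $C\delta^p\le1/2$ and removing the mollification, we get $\|\rho\|_\infty\le C$.

*Regularity.* Now (5.1) gives $\|\nabla^lf_\sigma\|_\infty\le C_l\,n!\,\varepsilon_1^n\,v^{-n-l/2}$. Interpolating between $l=\lfloor\gamma\rfloor$ and $l=\lfloor\gamma\rfloor+1$, we obtain
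$$\|\rho\|_{C^\gamma}\le\int_\Sigma\|f_\sigma\|_{C^\gamma}\,d\sigma\le C\int_\Sigma v^{-\gamma/2}\,d\pi<\infty.$$
This proves (a).

*Gaussian decay.* Use (a) with some $\gamma<1$. Then $\rho\ge\rho(y)/2$ on a ball around $y$ of radius $c\rho(y)^{1/\gamma}\le1$. By (3.2),
$$\rho(y)^{1+d/\gamma}\le C\,P(|Y[I]|\ge|y|-1)\le Ce^{-|y|^2/C}.$$
This proves (b). $\square$

We will also need a conditional version.

**Lemma 5.2.** *Let $D$ be a box disjoint from the staircase $S$. Almost surely, the conditional law of $Y[D]/|D|^{1/2}$ given $\mathcal F(S)$ has a density satisfying (a) and (b).*

*Proof.* Let $\mathcal C$ be the set of laws whose densities satisfy (a) and (b) with the constants found above. Take $A\in\mathcal F(S)$ with $P(A)>0$. Under $P(\cdot\mid A)$, the noise on $D$ with the filtration $\mathcal F(S)\vee\mathcal F_\zeta$ satisfies (A1) after rescaling, because a union of two staircases is a staircase. So the law of $Y[D]/|D|^{1/2}$ under $P(\cdot\mid A)$ lies in $\mathcal C$.

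The set $\mathcal C$ is convex, and it is weakly compact by the Arzelà–Ascoli theorem. It is therefore described by countably many inequalities $\int f\,d\nu\le c_f$ with $f\in C_0(\mathbb R^d)$. Since $A$ is arbitrary, the conditional law satisfies each of them almost surely. $\square$

### 5.2 The lower bound

In this subsection we also assume (A3), and we fix $\gamma<\min(1,\gamma_*)$. Put $Q_t=[0,t]^2\times[0,1]^{N-2}$. The next lemma passes from accuracy $r$ to accuracy of order $r^2$, losing only a constant beyond the ratio of volumes.

**Lemma 5.3.** *There are $c>0$ and $C_1\ge2$ with the following property. If $\frac12\le t<t+r^2\le1$ and $y\in\mathbb R^d$, then*
$$P\big(|Y[Q_{t+r^2}]-y|<C_1r^2\;\big|\;\mathcal F(Q_t)\big)\ge c\,r^d\quad\text{on }\{|Y[Q_t]-y|<r\}.$$

*Proof.* Split $Q_{t+r^2}\setminus Q_t$ into three boxes $D_1,D_2,D_3$, whose projections on the first two coordinates are
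$$(t,t+r^2]\times[0,t],\qquad[0,t]\times(t,t+r^2],\qquad(t,t+r^2]^2.$$
Then $|D_1|=|D_2|\in[r^2/2,r^2]$ and $|D_3|=r^4$. By (A3), $Y[D_1]/r$ and $Y[D_2]/r$ are conditionally independent given $\mathcal F(Q_t)$. Let $\nu_1,\nu_2$ be their conditional laws.

By Lemma 5.2, $\nu_1$ has half of its mass in a fixed ball, and its density is uniformly Hölder continuous. So this density is at least $c$ on some ball of fixed radius, whose centre has norm at most $C$. By Lemma 3.2, $\nu_2$ gives mass at least $c$ to every ball of that radius whose centre has norm at most $C+2$. Hence $\nu_1*\nu_2$ has density at least $c$ on the ball of radius $2$ about the origin. On the given event it follows that
$$P\big(|Y[Q_t\cup D_1\cup D_2]-y|<r^2\;\big|\;\mathcal F(Q_t)\big)\ge c\,r^d.$$

Finally, $Q_t\cup D_1\cup D_2$ is a staircase. Given its $\sigma$-field, (3.1) shows that $|Y[D_3]|\le(C_1-1)r^2$ with probability at least $1/2$, provided that $C_1$ is large. $\square$

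*Proof of Theorem 2.2 (c).* Put
$$r_j=C_1^{-1}2^{-2^j},\qquad t_j=1-\sum_{i\ge j}r_i^2,\qquad E_j=\{|Y[Q_{t_j}]-y|<r_j\},\qquad j\ge0.$$
Then $r_{j+1}=C_1r_j^2$, $t_0\ge1/2$ and $|I\setminus Q_{t_j}|\le4r_j^2$. On $E_j$, Lemma 5.3 gives
$$P(E_{j+1}\mid\mathcal F(Q_{t_j}))\ge c\,(r_{j+1}/r_j)^d.$$
Hence $P(E_j\mid E_0)\ge c^jr_j^d$. Applying (3.1) to $I\setminus Q_{t_j}$, we get
$$P\big(|Y[I]-y|<Cr_j\;\big|\;E_0\big)\ge\tfrac12c^jr_j^d.\tag{5.2}$$

Apply Lemma 5.2 with $S=\{\zeta_1\le t_0\}$ and $D=I\setminus S$. Since $E_0\in\mathcal F(S)$, the variable $Y[I]$ has under $P(\cdot\mid E_0)$ a density $\rho_0$ with $\|\rho_0\|_{C^\gamma}\le C$. Together with (5.2), this gives
$$\rho_0(y)\ge C^{-1}c^j-Cr_j^\gamma\quad\text{for every }j.$$
As $r_j$ decays doubly exponentially, the right side is a positive constant for some $j$ independent of $y$. Lemma 3.2 now yields
$$\rho(y)\ge P(E_0)\,\rho_0(y)\ge C^{-1}e^{-C|y|^2}.\qquad\square$$

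## 6 A discussion of the exponent

We now prove Theorem 2.3, so $d=k=1$ and $\alpha=0$.

Suppose that (a) holds uniformly in $\beta$. Take the finite difference of $\rho$ of order $l=\lfloor\gamma\rfloor+1$ with step $\pi/\xi$. It is bounded by $C\xi^{-\gamma}$, and its Fourier transform at $\xi$ has modulus $2^l|E[e^{i\xi Y[I]}]|$. Use this bound on $\{|y|\le\log\xi\}$ and (3.2) outside. For large $\xi$ we get, uniformly in $\beta$,
$$\big|E[e^{i\xi Y[I]}]\big|\le C\xi^{-\gamma}\log\xi.\tag{6.1}$$
We construct coefficients, depending on $\xi$, that violate (6.1).

*Proof of Theorem 2.3 (i).* Put $r=\xi^{-2}$ and $X=\sqrt m\,B(1-r,\dots,1-r)$. Let $\beta^2=m(1+\varepsilon\cos\xi X)$ on $(1-r,1]^N$ and $\beta^2=m$ elsewhere, with $\beta>0$. Given $X$, the variable $Y[I]-X$ is centred Gaussian. With $\theta=m\xi^2/2$ this gives
$$E[e^{i\xi Y[I]}]=e^{-\theta(1-(1-r)^N)}\,E\big[e^{i\xi X}e^{-\varepsilon\theta r^N\cos\xi X}\big].$$
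Here $\theta r^N=\frac m2\xi^{2-2N}\to0$. Also $E[e^{i\xi X}]$ decays faster than every power of $\xi$, and $E[e^{i\xi X}\cos\xi X]\to1/2$. Expanding the last exponential, we find
$$E[e^{i\xi Y[I]}]\sim-\frac{\varepsilon m}4\,e^{-mN/2}\,\xi^{2-2N}.$$
This contradicts (6.1) if $\gamma>2N-2$. $\square$

*Proof of Theorem 2.3 (ii).* By scaling, let $\Lambda=1$ and $\lambda=\kappa$. The idea is to place about $\log\xi$ independent controllers along a hyperbola. Each of them steers its own share of $\xi Y[I]$ towards $2\pi\mathbb Z$.

For a standard normal $g$ we have $E|1+cg|^{1/2}=1-c^2/8+o(c^2)$ as $c\to0$. Fix $c_0\in(0,1/\pi]$ with $q_0:=E|1+c_0g|^{1/2}<1$. Let $M$ be the least integer with $q_0^M\le\kappa$, so that $M\le C\log(1/\kappa)$.

*The geometry.* Put $x_i=4M^22^i\xi^{-2}$, and let $n\le2\log_2\xi$ be the largest integer with $x_n\le1$. In the reversed coordinates $(1-t,1-x)$ define, for $1\le i\le n$,
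$$O_i=[2^{-i},2^{1-i})\times[x_i,1),\qquad P_i=[2^{-i-1},2^{-i})\times[x_i/2,x_i).$$
These $2n$ rectangles are disjoint, and
$$|P_i|=M^2\xi^{-2},\qquad\Big|I\setminus\bigcup_iO_i\Big|\le4M^2(n+2)\xi^{-2}.$$
In the original order, $O_i$ lies in the past of every point of $P_i$. Divide $P_i$ into $M\times M$ congruent cells, and number the $M$ diagonal cells in increasing order. Each has area $\xi^{-2}$. Outside the diagonal cells we put $\beta=\sqrt\kappa$.

*The strategy in $P_i$.* Let $b_j$ be the value of $\beta$ on the $j$-th diagonal cell, and let $g_j$ be $\xi$ times the noise of that cell. The $g_j$ are independent standard normal variables. Put
$$\varphi_0=\xi Y[O_i],\qquad\varphi_j=\varphi_{j-1}+b_jg_j,\qquad\delta_j=\operatorname{dist}(\varphi_j,2\pi\mathbb Z).$$
Let $\tau$ be the first $j$ with $c_0\delta_j<\sqrt\kappa$, and $\tau=\infty$ if there is none. Choose $b_j=c_0\delta_{j-1}$ for $j\le\tau$ and $b_j=\sqrt\kappa$ for $j>\tau$. Then $\beta$ is predictable and $\kappa\le\beta^2\le1$.

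For $j\le\tau$ we have $\delta_j\le\delta_{j-1}|1\pm c_0g_j|$, where the sign is determined by $\varphi_{j-1}$. Hence $E[\delta_M^{1/2};\tau\ge M]\le\sqrt\pi\,q_0^M$, and so $E[\delta_M^2;\tau\ge M]\le\pi^2\kappa$. Moreover $E[\delta_M^2;\tau<M]\le\kappa/c_0^2+\kappa M$. For small $\kappa$ it follows that
$$|E[e^{i\varphi_M}]|\ge1-\tfrac12E[\delta_M^2]\ge e^{-C\kappa M}.$$

*Conclusion.* The $n$ variables $\varphi_M$, one for each $i$, are functions of the noise on disjoint sets. The rest of $\xi Y[I]$ is an independent Gaussian variable of variance at most $4\kappa M^2(n+2)$. Therefore
$$\big|E[e^{i\xi Y[I]}]\big|\ge e^{-C\kappa Mn-2\kappa M^2(n+2)}\ge c(\kappa)\,\xi^{-C_0\kappa\log^2(1/\kappa)},$$
with $C_0$ absolute. This contradicts (6.1) if $\gamma>C_0\kappa\log^2(1/\kappa)$. $\square$

**Remark 6.1.** We have not determined the exact exponent for $N=2$, nor the behaviour at the endpoint $\gamma=2N-2$ for $N\ge3$.

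## 7 Applications

### 7.1 Return to the target problem

Let the coefficients of (1.1) be Borel functions obeying the bounds in (A2). Call a predictable control admissible if (1.1) has a continuous adapted solution. Along any such solution the coefficients are predictable, so Theorem 2.2 applies with constants independent of the control. This gives the following result, whose last sentence follows from (a), (b) and the Arzelà–Ascoli theorem.

**Theorem 7.1.** *Let $N\ge2$. Assume (A1), (A3) and the above conditions on the coefficients. Then, for all admissible $u$ and all Borel $g\ge0$,*
$$C^{-1}\int g(y)e^{-C|y-y_0|^2}dy\ \le\ E[g(Y_u(Z))]\ \le\ C\int g(y)e^{-|y-y_0|^2/C}dy.$$
*In particular, for Borel targets $A$ in a fixed ball, both $\inf_uJ(u)$ and $\sup_uJ(u)$ are comparable to $|A|$. The attainable terminal laws form a relatively compact set in total variation.*

So the choice of control changes the expected value of a nonnegative terminal reward by at most a constant factor, as long as the reward is supported in a fixed ball. None of the one-parameter phenomena of Example 1.1 survives.

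### 7.2 Return to the hyperbolic SPDE

Take $\alpha(Y(\zeta))$ and $\beta(Y(\zeta))$ as the coefficients in (2.1). Undoing the normalisation in Theorem 2.2 gives the next statement.

**Theorem 7.2.** *Let $\alpha,\beta$ be Borel functions obeying the bounds in (A2). Let $Y$ be any weak solution of (1.2) whose filtration satisfies (A1) and (A3). For $t,x\in(0,1]$, the variable $Y(t,x)$ has a density $p_{t,x}$ that is of class $C^\gamma$ for all $\gamma<4\lambda/(\lambda+\Lambda)$, and*
$$C^{-1}(tx)^{-d/2}e^{-C|y-y_0|^2/(tx)}\ \le\ p_{t,x}(y)\ \le\ C(tx)^{-d/2}e^{-|y-y_0|^2/(Ctx)}.$$

Thus bounds of the type proved in [7] and [12] require no smoothness, nor even continuity, of the coefficients.

### 7.3 Return to the harvesting problem

The coefficients of (1.3) are neither bounded nor uniformly elliptic. For the existence of a density, however, only their behaviour near $Z$ matters.

**Theorem 7.3.** *Assume (A1), let $\beta_0\ne0$, and let $u$ be bounded and predictable. Then the law of $Y_u(Z)$ in (1.3) is absolutely continuous on $\mathbb R\setminus\{0\}$.*

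*Proof.* Put $\alpha=\alpha_0Y_u-u$, $\beta=\beta_0Y_u$ and $D_j=(1-1/j,1]^2$. Replace $\alpha$ by $0$ wherever $|\alpha|>j$, and $\beta$ by $1$ wherever $\beta^2\notin[1/j,j]$. Let $Y^j[D_j]$ be the integral (2.1) with these modified coefficients.

The set $I\setminus D_j$ is a staircase. By Lemma 5.2, the variable
$$X_j=y_0+Y[I\setminus D_j]+Y^j[D_j]$$
has a density.

Since $Y_u$ is continuous, on $\{Y_u(Z)\ne0\}$ there is a $j$ for which the coefficients are unchanged on $D_j$. By the local property of the stochastic integral, $Y_u(Z)=X_j$ almost surely for such $j$. Hence, for every Lebesgue null set $A\subset\mathbb R\setminus\{0\}$,
$$P(Y_u(Z)\in A)\le\sum_jP(X_j\in A)=0.\qquad\square$$
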